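# The rich get richer: upstream initializations learn what balanced networks miss at every scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Initializing the first layer of a ReLU network much smaller than the second speeds up feature learning and, in experiments, lowers the test loss. It has been unclear whether such an *upstream* initialization achieves anything that a *balanced* one cannot achieve with a better overall scale and more time. In this work we prove that it does. We first identify a bias of small balanced initializations: on every set of linearly independent inputs with nonnegative labels, a two-layer ReLU network of any width stays close to a convex function throughout gradient flow. In the limit of vanishing scale it therefore needs more than $d$ examples to beat the best convex predictor, under any input distribution with a density on $\mathbb R^d$. We then show that when some inputs are noisy, larger scales do not help. This gives a task, labeled by a three-neuron teacher, that an upstream network of constant width learns from a constant number of examples. A balanced network needs $d^{\Omega(1)}$ examples, whatever its width, overall scale and stopping time. We locate the relative scale at which the task becomes learnable up to a constant factor.

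## 1 Introduction

Whether a neural network learns features depends on how it is initialized. A large *overall scale* keeps the network near its linearization, while a small one forces its representation to change [2, 3, 4]. Kunin et al. [1] showed that the *relative scale* of the layers matters too, and that in nonlinear networks it opens a second route to feature learning.

**Balanced rich regime.** When both layers start small and equal in norm, training begins with a plateau. The neurons turn toward a few directions determined by the data, and their norms then grow exponentially [5]. The plateau lengthens as the scale shrinks.

**Upstream rich regime.** When only the first layer starts small, the neurons turn almost immediately and the initial plateau disappears. In the teacher–student sweep of [1], this regime gives the lowest test loss. In their experiments on hierarchical data, it also reduces the number of examples needed.

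These observations admit two readings. Relative scale might only change the clock, so that a patient balanced network with a well-chosen overall scale would do equally well. The single-neuron linear model of [1] points this way, since its two regimes have the same inductive bias at vanishing scale. Alternatively, relative scale might change what is learned. Deciding between these readings requires control of a nonlinear network at every overall scale, including the intermediate ones where neither kernel nor small-initialization approximations apply.

**Our contributions.** We prove the second reading for the architecture, initialization and loss used in the teacher–student sweep of [1].

- Section 3 gives two separations. On a mixture of three Gaussians, upstream networks need $O(1)$ examples and vanishingly small balanced networks need more than $d$. On a mixture of clean and noisy examples, upstream networks need $O(1)$ and balanced networks need $d^{\Omega(1)}$ at *every* scale.
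- Section 4 identifies the cause. For linearly independent inputs, the length of the training trajectory is bounded independently of width and scale. If the labels are nonnegative, neurons with negative output weight that start small stay small forever.
- Section 5 extends this obstruction to all scales, for arbitrary linearly independent clean inputs and an arbitrary bounded signal in the noisy ones.

To our knowledge, this is the first proof that relative scale can give a sample complexity that no overall scale attains.

**Notation.** We study $f(x;\theta)=\sum_{k=1}^h a_k\sigma(w_k^\top x)$, with $\sigma(z)=\max(z,0)$ and $h$ even. The initialization is symmetrized. For $k\le h/2$ we draw $\hat w_k$ uniformly from the unit sphere and set
$$w_k=w_{k+h/2}=\tfrac{\tau}{\alpha}\hat w_k,\qquad a_k=-a_{k+h/2}=\alpha\tau .$$
The initial function is zero, $\tau$ is the overall scale, and $\alpha$ is the relative scale. The quantity $\delta=a_k^2-\|w_k\|^2=\tau^2(\alpha^2-\alpha^{-2})$ is conserved [6]. The initialization is *balanced* if $\alpha=1$, *upstream* if $\alpha>1$, and *downstream* if $\alpha<1$. Layer-specific learning rates amount to a change of $\alpha$ and of the unit of time.

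Both layers follow gradient flow on $\mathcal L=\frac1{2n}\sum_i r_i^2$, where $r_i=y_i-f(x_i)$. We allow any measurable choice of subgradients at the kink of $\sigma$, and our results hold for every resulting trajectory. The test loss is $\mathcal R(t)=\mathbb E(f(x;\theta(t))-y)^2$. A neuron is *positive* or *negative* according to the sign of $a_k$.

## 2 Related Work

**Relative scale.** In linear networks, the effect of $\delta$ is understood through implicit biases and exact solutions [7, 1, 8]. In ReLU networks, it is known to interpolate between kernel and adaptive dynamics [9] and to move the boundary of the condensed phase at infinite width [10]. Recent work studies its effect on feature specialization [11], on the geometry of training in general ReLU architectures [12], and on the first plateau of deep nonlinear networks [13]. Our question is whether an optimally tuned balanced network can match the resulting generalization.

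**Two-layer networks.** Complete descriptions of training from small initializations exist for orthogonal inputs [14, 15] and for inputs correlated with a single teacher neuron [16]. Early alignment can also prevent interpolation [17]. Our results in Section 4 need only linear independence and are uniform in width. We use the conservation law to bound the gradient from below, as Dana et al. [18] do for weakly interacting data. Converting a gradient inequality into a length bound is the classical argument of Łojasiewicz; see [19].

**Separations between learning regimes.** Mixtures of easy and hard examples have been used to separate networks from kernels [20], large learning rates from small ones [21], and ensembles from single networks [22]. Our second task borrows this design. The mechanism is a form of gradient starvation [23]: fast neurons remove the residual that slow ones need in order to grow.

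## 3 A Minimal Task that Separates Upstream from Balanced Learning

Consider three collinear points and their labels,
$$u_0=e_1,\quad y_0=1,\qquad\qquad u_\pm=e_1\pm2e_2,\quad y_\pm=0 .$$
The teacher $\sigma(x_1)-\frac12\sigma(x_2)-\frac12\sigma(-x_2)$ produces these labels. Its positive neuron is a rule and its negative neurons are exceptions to it.

The exceptions are necessary. For a convex $g$, the errors $\Delta_j=g(u_j)-y_j$ satisfy $\Delta_++\Delta_--2\Delta_0\ge2$. By Cauchy–Schwarz,
$$\tfrac13\textstyle\sum_j\Delta_j^2\ge\frac29,\tag{1}$$
which is the error of the best constant.

**Comparing the two rich limits.** In *Task I* we draw $j\in\{0,+,-\}$ uniformly and observe $x\sim\mathcal N(u_j,\rho^2I_d/d)$ with label $y_j$.

**Theorem 3.1.** *For every $\varepsilon>0$ there are constants $h_0,n_0,T,\rho>0$ such that the following holds on Task I for all large $d$.*

*(a) Upstream. Take width $h_0$, $n_0$ examples, any $\tau\le1$, and $\alpha=1/\tau$. With probability at least $1-\varepsilon$, $\mathcal R(T)\le\varepsilon$.*

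*(b) Balanced. Take $\alpha=1$, any width, and any $n\le d$. Almost surely, $\liminf_{\tau\to0}\inf_{t\ge0}\mathcal R(t)\ge\frac29$.*

The two rich limits therefore have different inductive biases. Tuning the overall scale still rescues the balanced network here, since part (a) includes $\tau=\alpha=1$. The next task removes this option.

**Comparing against every scale.** In *Task II* we write $x=(z,\xi)\in\mathbb R^3\times\mathbb R^{d-3}$, draw $j$ uniformly, and assign the label $y_j$. The input is one of two kinds, each with probability $\frac12$:

- A *clean* input has $\xi=0$ and $z=v_j$, where $v_0=u_0$ and $v_\pm=u_\pm+\rho e_3$.
- A *noisy* input has $z=u_j$ and $\xi\sim\mathcal N(0,s^2I)$.

The teacher labels every input correctly. The small offset $\rho e_3$ makes the three clean inputs linearly independent.

**Theorem 3.2 (Main theorem).** *For every $\varepsilon>0$ there are constants $h_0,n_0,T,\rho,c,C>0$ such that the following holds on Task II for every $s>0$, every $\alpha\ge1$ and all large $d$. Here $c_\star>0$ is an absolute constant.*

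*(a) Suppose $\alpha^2\ge Cs$. Take width $h_0$, scale $\tau=1/\alpha$, and $n_0\le n\le d^{c_\star}$ examples. With probability at least $1-\varepsilon$,*
$$\mathcal R(T)\le\varepsilon .$$

*(b) Suppose $\alpha^2\le cs$. Take any width and any $n\le d^{c_\star}$. With probability at least $1-\varepsilon$,*
$$\inf_{\tau>0}\ \inf_{t\ge0}\ \mathcal R(t)\ \ge\ \tfrac19-\varepsilon .$$

*Part (b) also holds for every fixed $\alpha<1$ with $\alpha^2\le cs$, at widths $h\le e^{\sqrt d}$.*

Once the noise level $s$ exceeds a constant, part (b) covers $\alpha=1$. A balanced network is then essentially no better than a constant on the noisy half of the data. This holds even if its scale and stopping time are tuned on the test loss. The threshold on $d$ does not depend on the width.

The three relevant regimes behave as follows.

***Balanced, small $\tau$.*** On the plateau, the residual is close to the labels, which are nonnegative. Only positive neurons grow appreciably, and they eventually overshoot on the outer clusters. The overshoot is the signal that negative neurons need, but these neurons are still tiny. Before they can respond, the positive neurons remove the overshoot using the faint directions that make the inputs linearly independent.

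***Balanced, large $\tau$.*** The negative neurons now respond in time. But balance ties the speed of a neuron to the size of its random input weights. On noisy inputs, these weights blur its kink until its mean response is affine.

***Upstream.*** The speed $a_k^2\ge\delta$ no longer depends on the size of the random weights. Negative neurons can be fast and free of blur at once.

We prove the upper bounds in Appendix C. The lower bounds are special cases of the next two sections.

## 4 Arbitrary Linearly Independent Data

We now fix any dataset with linearly independent inputs. The constants in this section depend only on that dataset. The initialization may be any point with zero output and $\|w_k\|\le|a_k|$ for all $k$, at any width.

**A gradient inequality without width or scale.** The conservation law preserves $\|w_k\|\le|a_k|$. A nonzero output on $x_i$ therefore requires second-layer mass on neurons that are active at $x_i$. That same mass multiplies the first-layer gradient, and linear independence prevents different examples from canceling. This gives
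$$-\dot{\mathcal L}=\|\dot\theta\|^2\ \ge\ c\sum_i r_i^2\,|f(x_i)|.\tag{2}$$

**Theorem 4.1.** *For arbitrary real labels, $\int_0^\infty\|\dot\theta\|\,dt\le C$. The parameters converge, and in the limit each example is either fit exactly or receives output zero.*

**Negative neurons stay small.** A negative neuron can grow only through negative residuals. If $y_i\ge0$ and $r_i<0$, then $f(x_i)\ge|r_i|$, so (2) forces the loss to fall quickly. Negative residuals cannot persist during the long plateaus on which small neurons become large.

**Theorem 4.2.** *Suppose the labels are nonnegative. There are $C,\beta>0$ such that, whenever $\mu=\sum_ka_k(0)^2\le1$,*
$$\sup_{t\ge0}\ \sum_{k:\,a_k<0}a_k(t)^2\le C\mu^\beta .$$
*In particular, at every time there is a convex $g$ with $|f(x)-g(x)|\le C\mu^\beta\|x\|$ for all $x$.*

Both theorems are proved in Appendix A. Neither proof needs to identify the saddles that the trajectory visits.

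**Corollary 4.3.** *Let the inputs have a density on $\mathbb R^d$, let the labels be nonnegative, and let both have finite second moments. For $\alpha=1$, any width and any $n\le d$, almost surely*
$$\liminf_{\tau\to0}\ \inf_{t\ge0}\mathcal R(t)\ \ge\ \inf_{g\ \mathrm{convex}}\mathbb E(g(x)-y)^2 .$$

This follows because the training inputs are almost surely linearly independent. In Task I, averaging a convex function over the noise preserves convexity. Jensen's inequality and (1) then give Theorem 3.1(b).

## 5 Every Overall Scale

We now consider a general mixture of clean and noisy examples $x=(z,\xi)\in\mathbb R^{d_0}\times\mathbb R^{d-d_0}$, with $d_0$ fixed and labels in $\{0,1\}$.

- With probability $\frac12$, $\xi=0$ and $z$ is uniform among linearly independent labeled *prototypes* $v_1,\dots,v_m$.
- Otherwise, $(z,y)$ has an arbitrary distribution with $\|z\|\le B$, and $\xi\sim\mathcal N(0,s^2I)$ is independent of it.

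Let $\bar f(z)=\mathbb E_\xi f(z,\xi)$ be the mean response to a noisy input.

**Theorem 5.1.** *For every $\varepsilon>0$ there is $c>0$, depending only on $\varepsilon$, $B$ and the prototypes, with the following property. Fix $s$ and $\alpha$ with $\alpha^2\le cs$, and let $d$ be large. Take any $n\le d^{c_\star}$ and any width, with $h\le e^{\sqrt d}$ if $\alpha<1$. With probability at least $1-\varepsilon$, simultaneously for all $\tau>0$ and $t\ge0$, $\bar f$ is uniformly within $\varepsilon$ of a convex function on $\{\|z\|\le B\}$.*

The proof, in Appendix B, has three parts.

1. Fitting the noisy examples perturbs the clean dynamics by a vanishing total amount.
2. The argument of Theorem 4.2 then applies to any subset of negative neurons. Those that grow by a large factor have little initial mass in total, so they have little final mass.
3. The other negative neurons remain blurred by their initialization.

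Very large scales require a separate argument, which uses the cancellation between symmetrized pairs.

In Task II, the conclusion gives $\Delta_++\Delta_--2\Delta_0\ge2-4\varepsilon$ for $\Delta_j=\bar f(u_j)-y_j$. By Jensen's inequality, $\mathcal R\ge\frac16\sum_j\Delta_j^2\ge\frac19-\varepsilon$. This is Theorem 3.2(b). Since averages of convex functions are convex, averaging networks that satisfy the conclusion does not help either.

## 6 Conclusion

In this work we showed that relative scale changes what a nonlinear network learns, in a way that overall scale, width and training time cannot reproduce. In our tasks, some features become useful only after others have been learned. A balanced network either starves these features or leaves them blurred, while an upstream network learns them.

**Limitations.** The results concern two-layer networks trained by gradient flow, and the convexity bias uses nonnegative labels. Task II is constructed to expose the mechanism, and we do not claim that upstream initializations are always better. The exponent $c_\star$ is small, and the required noise level is a large constant. The upper bounds use a fixed stopping time. The lower bound does not cover downstream initializations with $\alpha\to0$ as $d\to\infty$.

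**Future work.** It would be useful to know whether the lower bound in Theorem 3.2 extends to $n$ proportional to $d$, and what replaces convexity in deeper networks.

## Appendix A: Linearly Independent Data

### A.1 Dynamics and conserved quantities

We merge repeated examples and let $p_i$ be the frequency of $x_i$. For almost every $t$,
$$\dot w_k=a_k\zeta_k,\qquad \dot a_k=w_k^\top\zeta_k,\qquad \zeta_k=\sum_ip_ir_ic_{ki}x_i,\qquad c_{ki}\in\partial\sigma(w_k^\top x_i).$$
An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence, almost everywhere,
$$\tfrac{d}{dt}f(x_i)=\sum_k\big[c_{ki}\,a_k^2\,x_i^\top\zeta_k+\sigma(w_k^\top x_i)\,w_k^\top\zeta_k\big],\tag{3}$$
and the displayed $c_{ki}$ may be replaced by any other subgradient. It follows that $\dot{\mathcal L}=-D$, where
$$D=\sum_k\big[a_k^2\|\zeta_k\|^2+(w_k^\top\zeta_k)^2\big]=\|\dot\theta\|^2 .$$

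Let $P$ be any orthogonal projection that fixes the training inputs. Then $(I-P)w_k$ and $a_k^2-\|Pw_k\|^2$ are conserved, so the condition
$$\|Pw_k\|\le|a_k|\quad\text{for all }k\tag{4}$$
persists through training. Under (4), $|\dot a_k|\le|a_k|\|\zeta_k\|$, so each $a_k$ keeps its sign.

### A.2 The gradient inequality

For a finite set $\mathcal C\subset\mathbb R$ of *levels* and consecutive levels $\ell^-\le L\le\ell^+$, define
$$\psi(L)=\min\{\ell^+-L,\ (L-\ell^-)^{3/2}\}.$$
Set $\psi=0$ at the levels and outside their range. This function is Lipschitz.

**Lemma A.1.** *Consider inputs with weights $p_i>0$ summing to at most one. Suppose $\|\sum_ib_ix_i\|^2\ge\lambda\sum_ib_i^2\|x_i\|^2$ for all $b$. Define $\mathcal L,\zeta_k,D$ from these inputs, and put*
$$\kappa=\lambda\min_ip_i\|x_i\|,\qquad K_i=\sum_ka_k^2c_{ki}^2,\qquad \mathcal C=\Big\{\tfrac12\sum_{i\in S}p_iy_i^2:\ S\text{ a set of examples}\Big\}.$$
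*At every parameter satisfying (4), and for every choice of subgradients:*

*(i) $D\ge\lambda\sum_ip_i^2\|x_i\|^2r_i^2K_i\ge\lambda\sum_ip_i^2\|x_i\|\,r_i^2|f(x_i)|$.*

*(ii) $D\ge c\kappa\,\psi(\mathcal L)$, where $c>0$ depends only on the set of label values.*

*(iii) If the labels are nonnegative and $a_k<0$, then $a_kw_k^\top\zeta_k\le\max_i\|x_i\|\,(D/\kappa)^{1/3}a_k^2$.*

*Proof.* (i) Apply the hypothesis to each $\zeta_k$ for the first inequality. For the second, (4) gives $|f(x_i)|\le K_i\|x_i\|$. In particular, writing $f_i=f(x_i)$, we have $D\ge\kappa\Sigma$ with $\Sigma=\sum_ip_ir_i^2|f_i|$.

(ii) Let $S=\{i:|f_i|<|y_i|/2\}$, and let $\ell$ be its level. There are three kinds of examples.

- If $i\in S$, then $r_i^2\ge y_i^2/4$. So $|r_i^2-y_i^2|\le\frac52|y_i||f_i|\le10r_i^2|f_i|/|y_i|$.
- If $i\notin S$ and $y_i\ne0$, then $r_i^2\le2r_i^2|f_i|/|y_i|$.
- The examples with $y_i=0$ satisfy $\sum p_ir_i^2\le(\sum p_i|r_i|^3)^{2/3}\le\Sigma^{2/3}$.

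Thus $-C\Sigma\le\mathcal L-\ell\le C\Sigma+\Sigma^{2/3}$. Suppose $\mathcal L\in[\ell^-,\ell^+]$. If $\ell\ge\ell^+$, we get $\Sigma\ge c(\ell^+-\mathcal L)$. Otherwise $\ell\le\ell^-$, and we get $\Sigma\ge c(\mathcal L-\ell^-)^{3/2}$ because the levels are bounded.

(iii) Only negative residuals contribute positively to $a_kw_k^\top\zeta_k=a_k\sum_ip_ir_i\sigma(w_k^\top x_i)$. For these, $f_i\ge|r_i|$, so Hölder's inequality gives $\sum_{r_i<0}p_i|r_i|\le\Sigma^{1/3}$. Finally, $\sigma(w_k^\top x_i)\le|a_k|\|x_i\|$. ∎

### A.3 Integrating across the levels

**Lemma A.2.** *Let $\Lambda(t)$ be absolutely continuous and nonincreasing, with values in $[\min\mathcal C,\max\mathcal C]$. Suppose $0\le G\le-\dot\Lambda$, and $G\ge b\,\psi(\Lambda)$ wherever $G>0$.*

*(i) For $\frac13<\gamma<1$, $\int_0^\infty G^\gamma dt\le Cb^{\gamma-1}|\mathcal C|$. Here $C$ depends only on $\gamma$ and a bound on the diameter of $\mathcal C$.*

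*(ii) Suppose $Q\ge0$ satisfies $\dot Q\le C_1\min\{G^{1/3}Q,\,G^{1/2}\}+e$, where $e\ge0$ and $Q(0)+\int e\le1$. Then*
$$\sup_tQ\le C\Big(Q(0)+\int e\Big)^\beta .$$
*Here $C,\beta>0$ depend only on $b$, $C_1$, and bounds on the size and diameter of $\mathcal C$.*

*Proof.* Almost everywhere on $\{G>0\}$ we have $G^\gamma\le(b\psi(\Lambda))^{\gamma-1}(-\dot\Lambda)$, so we may change variables from $t$ to $L=\Lambda(t)$. On each gap between levels,
$$\psi(L)^{\gamma-1}\le(\ell^+-L)^{\gamma-1}+(L-\ell^-)^{3(\gamma-1)/2}.\tag{5}$$
This is integrable for $\gamma>\frac13$, which proves (i).

For (ii), consider the time interval spent in one gap. Let $x$ be the value of $Q$ on entry plus $\int_0^\infty e$, and fix $\omega\in(0,1]$.

While $\Lambda\ge\ell^-+\omega$, (5) with $\gamma=\frac13$ gives $\int G^{1/3}dt\le C\log(2/\omega)$. In the rest of the gap, (5) with $\gamma=\frac12$ gives $\int G^{1/2}dt\le C\omega^{1/4}$. We apply Grönwall's inequality on the first part and integrate directly on the second. Throughout the gap,
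$$Q\le(2/\omega)^{C_2}x+C\omega^{1/4}$$
for some $C_2\ge1$.

Choose $\omega=\min(1,x)^{1/(2C_2)}$, letting $\omega\to0$ if $x=0$. This gives $Q\le C\max(x,x^{1/(8C_2)})$. Iterating over the gaps proves (ii). ∎

### A.4 Proving Theorems 4.1 and 4.2

By Lemma A.1(ii), Lemma A.2 applies with $\Lambda=\mathcal L$ and $G=D$. Part (i) with $\gamma=\frac12$ bounds the length of the trajectory, so it converges. By Lemma A.1(i), $\sum_ir_i^2|f(x_i)|$ is integrable in time, so its limit is zero. This proves Theorem 4.1.

For Theorem 4.2, let $Q^2=\sum_{a_k<0}a_k^2$. Then $\dot Q\le D^{1/2}$, and Lemma A.1(iii) gives $\dot Q\le CD^{1/3}Q$. Lemma A.2(ii) now bounds $Q$. The positive neurons sum to a convex function, and the negative neurons contribute at most $Q^2\|x\|$. ∎

## Appendix B: Proof of Theorem 5.1

Constants $c,C$ may depend on $\varepsilon$, $B$ and the prototypes, but not on $s$ or $\alpha$. The notation $\tilde O(\cdot)$ hides a fixed absolute power of $n$ and constants that may also depend on $s$ and $\alpha$. We take $c_\star$ small enough that each such power of $n$ is at most $d^{0.001}$. All estimates are uniform in $h$, $\tau$ and $t$.

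### B.1 The good event

Let $P$ project onto the span of the signal coordinates and the training inputs. For large $d$, the following hold with probability at least $1-\varepsilon$.

- **(E1)** Each prototype has frequency zero or at least $c$.
- **(E2)** The noisy examples satisfy $\|\xi_i\|^2=(1+o(1))s^2d$, and $|\xi_i^\top\xi_j|\le d^{0.6}$ for $i\ne j$.
- **(E3)** $\frac1h\sum_k\|P\hat w_k\|^2\le d^{-0.9}$.
- **(E4)** If $h>d^{0.01}$, then for each training input at least $h/4$ neurons have $\hat w_k^\top x_i\ge\|x_i\|/(2\sqrt d)$.
- **(E5)** If $\alpha<1$, then $\|P\hat w_k\|\le\alpha^2/2$ for all $k$.

Event (E1) is automatic for bounded $n$ and follows from Hoeffding's inequality otherwise. Event (E3) follows from Markov's inequality. For (E4), each pair of neurons qualifies with probability at least $0.3$, and we use Hoeffding's inequality again. Events (E2) and (E5) follow from Gaussian and spherical tail bounds with a union bound.

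On this event (4) holds. By (E2), the full training set satisfies the hypothesis of Lemma A.1 with $\lambda\ge c$. It has $\kappa\ge c/n$ and at most $n+1$ levels. Lemma A.2(i) therefore gives
$$\int_0^\infty D^{1/2}dt+\int_0^\infty D^{2/5}dt\le Cn^2.\tag{6}$$

Write $w_k=(w_k^z,w_k^\xi)$, and set
$$\mu=h\alpha^2\tau^2,\qquad Z=\sum_k\|w_k^z\|^2,\qquad N=\sum_k\|Pw_k\|^2-Z .$$
By (E3), $Z(0)+N(0)\le\alpha^{-4}\mu d^{-0.9}$.

Call a neuron *typical* if $\|P\hat w_k\|^2\le\frac34$. At most $2hd^{-0.9}$ neurons are atypical. By the conservation laws, together with (E5) when $\alpha<1$, typical neurons satisfy
$$\|w_k^\xi\|\ge\frac{\tau}{2\alpha},\qquad |a_k|\ge\frac{\alpha\tau}2\qquad\text{at all times}.\tag{7}$$

For $g\sim\mathcal N(0,1)$, define
$$\Psi(u,\varsigma)=\mathbb E\,\sigma(u+\varsigma g)-\frac u2-\frac{\varsigma}{\sqrt{2\pi}}.$$
This function is convex in $u$. Its partial derivatives are $\Phi(u/\varsigma)-\frac12$ and $\varphi(u/\varsigma)-\varphi(0)$, where $\Phi$ and $\varphi$ are the Gaussian distribution function and density. Consequently
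$$0\le\Psi\le\min(|u|,u^2/\varsigma),\qquad|\partial_u\Psi|,\ |\partial_\varsigma\Psi|\le\min(1,|u|/\varsigma).\tag{8}$$
Up to an affine function of $z$, the mean response $\bar f(z)$ equals
$$\Omega(z)=\sum_ka_k\Psi\big(z^\top w_k^z,\ s\|w_k^\xi\|\big).$$

### B.2 Small and moderate scales: $\mu\le d^{3/4}$

Split $\zeta_k=\zeta_k^{\rm cl}+\zeta_k^{\rm no}$ into its clean and noisy sums, and let $\zeta_k^{{\rm no},z}$ be the signal coordinates of the latter. The noise coordinates of $\zeta_k$ come only from noisy examples, so (E2) gives
$$\|\zeta_k^{{\rm no},z}\|\le\tilde O(d^{-1/2})\|\zeta_k\|.\tag{9}$$

**Step 1: The noisy examples have a small total effect.** By (6), $Z=\tilde O(1)$ and $\|a\|=\tilde O(d^{3/8})$. Homogeneity of $\sigma$ gives the identity
$$\tfrac12\dot N=\sum_{i\ \rm noisy}p_ir_if(x_i)-\sum_ka_k(w_k^z)^\top\zeta_k^{{\rm no},z}.\tag{10}$$
Since the loss decreases, $\sum_ip_i|f(x_i)|\le2$. Lemma A.1(i) gives $\sum_{\rm noisy}p_ir_i^2|f(x_i)|\le\tilde O(d^{-1/2})D$. By Cauchy–Schwarz and (9), $|\dot N|\le\tilde O(d^{-1/4})\sqrt D$. Hence
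$$\sup_tN=\tilde O(d^{-0.15}).\tag{11}$$

Define
$$e(t)=\sum_k\big(|a_k|\,|w_k^\top\zeta_k^{\rm no}|+a_k^2\|\zeta_k^{{\rm no},z}\|\big).\tag{12}$$
Cauchy–Schwarz and (9) give $e\le\big[\sqrt N+\tilde O(d^{-1/2})(\sqrt Z+\|a\|)\big]\sqrt D$. Therefore
$$\int_0^\infty e\,dt\le\tilde O(d^{-0.075})\le\eta:=d^{-0.05}.$$

**Step 2: The clean dynamics have bounded length.** Let $\mathcal L_{\rm cl}$ and $D_{\rm cl}$ be the quantities of Lemma A.1 for the clean examples alone. By (E1), that lemma applies to them with $\kappa\ge c$ and at most $2^m$ levels. If there are no clean examples, both quantities are zero.

Since $\|\zeta_k^{\rm cl}\|\le C$, equation (3) gives $|\dot{\mathcal L}_{\rm cl}+D_{\rm cl}|\le Ce$. Thus
$$\Lambda(t)=\mathcal L_{\rm cl}(0)-\int_0^tD_{\rm cl}$$
stays within $C\eta$ of $\mathcal L_{\rm cl}$. Add $-C\eta$ to the clean levels, and set $G=D_{\rm cl}\mathbf 1\{D_{\rm cl}\ge\eta\}$. Because $\psi$ is Lipschitz, $\psi(\Lambda)\le C(D_{\rm cl}+\eta)\le CG$ wherever $G>0$. So Lemma A.2 applies to $\Lambda$ and $G$, with constants independent of $n$.

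The remaining times contribute little. By (4) and (9), $D_{\rm cl}\le CD$, so (6) gives
$$\int_{\{D_{\rm cl}<\eta\}}D_{\rm cl}^{1/2}dt\le\eta^{1/10}\int D_{\rm cl}^{2/5}dt=o(1).\tag{13}$$
Lemma A.2(i) and (13) give $\int\sqrt{D_{\rm cl}}\,dt\le C$. Since $\frac d{dt}\sqrt Z\le\sqrt{D_{\rm cl}}+\tilde O(d^{-1/2})\sqrt D$, we conclude that
$$\sup_t\,(Z+N)\le C.\tag{14}$$

**Step 3: Negative neurons of small initial mass stay small.** For any set $S$ of negative neurons, let $Q=(\eta+\sum_{k\in S}a_k^2)^{1/2}$. Lemma A.1(iii) for the clean examples gives
$$\dot Q\le C\min\{D_{\rm cl}^{1/3}Q,\ D_{\rm cl}^{1/2}\}+e/\sqrt\eta .$$
By (13), replacing $D_{\rm cl}$ with $G$ adds a term whose integral is $o(1)$. Lemma A.2(ii) then gives, for all sets with $|S|\alpha^2\tau^2\le\frac12$ simultaneously,
$$\sup_t\sum_{k\in S}a_k(t)^2\le C\big(|S|\alpha^2\tau^2+o(1)\big)^{\beta}.\tag{15}$$

**Step 4: The other negative neurons are blurred.** Fix $t$ and $\Gamma\ge2$. Let $S$ contain the negative neurons that are atypical or have $|a_k(t)|>\Gamma\alpha\tau$. Conservation gives $a_k^2\le\alpha^2\tau^2+\|Pw_k\|^2$. So by (14),
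$$|S|\alpha^2\tau^2\le2\mu d^{-0.9}+\frac{C}{\Gamma^2-1}.$$
By (8), these neurons contribute at most $B\sum_{k\in S}a_k^2$ to $|\Omega(z)|$. By (15), we can fix $\Gamma$, independently of $s$ and $\alpha$, so that this is at most $\varepsilon/2$.

By (7), (8) and (14), the other negative neurons contribute at most
$$\sum_k\Gamma\alpha\tau\cdot\frac{B^2\|w_k^z\|^2}{s\tau/(2\alpha)}\le C\,\Gamma\,\frac{\alpha^2}{s}.$$
This is at most $\varepsilon/2$ when $\alpha^2\le cs$. The contribution of the positive neurons is convex, which proves the theorem at these scales.

### B.3 Large scales: $\mu>d^{3/4}$

**The trajectory is short.** We claim that its length is less than $\ell_\star=d^{0.05}\mu^{-1/2}$. We first show that, until the length reaches $\ell_\star$,
$$f(x_i)\ne0\quad\Longrightarrow\quad K_i\ge c\mu d^{-0.01}.\tag{16}$$

If $h\le d^{0.01}$, every neuron is typical, and one active neuron gives (16) by (7). If $h>d^{0.01}$, the number of neurons whose input weights have moved by at least $\tau/(2\alpha\sqrt d)$ is at most
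$$4\alpha^2d\,\ell_\star^2/\tau^2=4\alpha^4hd^{1.1}/\mu^2=o(h).$$
By (E4), at least $h/8$ typical neurons remain active on each input. This gives (16) again.

Lemma A.1(i) now gives $D\ge b(\mathcal L-\ell)$, where $b=c\mu d^{-0.01}/n$ and $\ell=\frac12\sum_{f(x_i)=0}p_iy_i^2$ is a level no larger than $\mathcal L$. Hence $D\ge b\psi(\mathcal L)$. Lemma A.2(i) bounds the length so far by $\tilde O(d^{0.005})\mu^{-1/2}<\ell_\star$, which proves the claim.

**The mean response stays affine.** Symmetrization gives $\Omega=0$ initially. Consider the gradient of the $k$th term of $\Omega(z)$ with respect to $(a_k,w_k)$. By (7), (8) and $|a_k|\le\alpha\tau+\|Pw_k\|$, its norm is $\tilde O(\|Pw_k\|)$ for a typical neuron. For an atypical neuron it is $\tilde O(\alpha\tau+\|Pw_k\|)$.

Along the trajectory, the full gradient therefore has norm $\tilde O(\sqrt\mu\,d^{-0.45}+\ell_\star)$. Multiplying by the length gives $|\Omega(z)|=\tilde O(d^{-0.4})$ for all $t$. This completes the proof of Theorem 5.1. ∎

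## Appendix C: Upstream Networks Learn Both Tasks

### C.1 Learning three clusters

We call all examples of Task I clean. Let $V$ be a subspace containing $e_1,e_2$ and the clean training inputs, and let $\bar w$ denote the projection of $w$ onto $V$. In Task I, put $e=0$. In Task II, take $V=\mathbb R^3$ and define $e$ by (12).

**Lemma C.1.** *Fix $h$, $M$ and $T$, and suppose that:*

- *every clean input is within $\rho$ of its center $u_j$, and each cluster of clean examples has frequency $\pi_j\ge\frac1{12}$;*
- *$|a_k(0)|=1$ and $\|\bar w_k(0)\|\le\omega$, while $|a_k|\ge\max(\frac12,\|w_k\|)$ at all times;*
- *for each sign, some symmetrized pair starts with $\pm w^\top e_2\ge w^\top e_1\ge\omega/M$;*
- *$\int e\,dt\le\omega^{3/2}$.*

*There are an absolute constant $c_1>0$ and $C=C(h,M,T)$ such that, if $\rho,\omega\le1/C$, then at time $T$*
$$|a_k|\le C,\qquad|f(u_j)-y_j|\le4e^{-c_1T}+C(\rho+\omega).$$

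*Proof.* We work on $[0,T]$, and constants other than $c_1$ may depend on $h,M,T$. Since $\frac d{dt}a_k^2\le Ca_k^2+2e$, we have $|a_k|\le C$ and $\|\bar w_k\|\le C(\omega+t)$. Each clean residual is therefore within $C\rho(\omega+t)$ of its cluster mean $\bar r_j$. Put
$$q=(\sqrt{\pi_0}\,\bar r_0,\ -\sqrt{\pi_+}\,\bar r_+,\ -\sqrt{\pi_-}\,\bar r_-),\qquad E(t)=\rho(\omega+t^2)+\omega^{3/2}.$$

**Step 1: The residuals nearly keep their signs.** By (3), $\dot q=-Aq+b$ with $\int_0^t\|b\|\le CE(t)$. The matrix $A\succeq0$ is obtained by averaging the tangent kernel
$$\Theta_{ii'}=\sum_kc_{ki}c_{ki'}\big[a_k^2x_i^\top x_{i'}+(w_k^\top x_i)(w_k^\top x_{i'})\big]$$
over clusters, with the signs and weights used in $q$.

Between cluster $0$ and an outer cluster, $\Theta_{ii'}\ge0$. Between the two outer clusters, $\Theta_{ii'}\le0$ for small $\rho$, because $u_+^\top u_-=-3$ and $(w_k^\top u_+)(w_k^\top u_-)\le a_k^2$. Thus all off-diagonal entries of $A$ are nonpositive.

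Let $[q]_-$ be the entrywise negative part of $q$. It follows that $\frac d{dt}\|[q]_-\|\le\|b\|$. Since $q(0)\ge0$,
$$\|[q(t)]_-\|\le CE(t).\tag{17}$$

**Step 2: The rule overshoots.** We have $|f(x_i)|\le C(\omega+t)$ on clean inputs. So up to a small constant time $t_0$, residuals on cluster $0$ are at least $\frac12$, and the other clean residuals are $O(\omega+t)$.

Take the positive member of one distinguished pair. While it is active on all of cluster $0$, the clean part of its velocity has inner product at least $c$ with every clean input. The noisy part displaces $\bar w$ by $O(\omega^{3/2})$, which is less than its initial margin. It therefore stays active on $[0,t_0]$ and contributes at least $ct-C\omega$ to every clean output.

Among clean examples, only negative residuals can increase the norm of a negative neuron. So negative neurons have $\|\bar w_k\|\le C(\omega+t^2)$. After decreasing $t_0$ if necessary,
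$$q_\pm(t)\ge ct-C\omega\qquad(t\le t_0).\tag{18}$$

**Step 3: Good activation patterns imply convergence.** Consider the following condition.

> (G) For each sign, the negative member of the distinguished pair is strictly active on all of its own outer cluster and strictly inactive on all of the opposite one. Some neuron is strictly active on all of cluster $0$.

Condition (G) holds initially. Let $\bar\zeta_k$ be $\zeta_k^{\rm cl}$ with residuals replaced by their cluster means, so that $q^\top Aq\ge\frac14\sum_k\|\bar\zeta_k\|^2$.

Under (G), the $e_2$ coordinates of $\bar\zeta_k$ for the two negative neurons have magnitudes $2\pi_\pm|\bar r_\pm|$. The $e_1$ coordinate for the neuron active on cluster $0$ has magnitude at least $\pi_0|\bar r_0|-\pi_+|\bar r_+|-\pi_-|\bar r_-|$. Each estimate has error at most $\rho\sum_j\pi_j|\bar r_j|$.

The three estimates sum to $\sum_j\pi_j|\bar r_j|$, so $q^\top Aq\ge c_1\|q\|^2$ for an absolute $c_1$. As long as (G) has held,
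$$\|q(t)\|\le\sqrt{\pi_0}\,e^{-c_1t}+CE(t).\tag{19}$$

**Step 4: The patterns persist.** Suppose (G) holds on $[0,t)$. We show that it holds at $t$.

If $t\le t_0$, Step 2 supplies a neuron active on cluster $0$. If $t>t_0$, (19) gives $|\bar r_0|\le1-c$ for small $\rho$ and $\omega$. Some neuron then has preactivation at least $c'>0$ on an example of cluster $0$, and so is active on the whole cluster.

Now consider the negative neuron assigned to cluster $+$; the other is symmetric. Integrating its dynamics and using (17) gives
$$\bar w(t)=\bar w(0)-Ju_0+Fu_++O\big(\rho(J+F)+E\big),\tag{20}$$
where
$$J=\int_0^t|a|\,[\bar r_0]_+\sum_{i\in\text{cluster }0}p_ic_{ki},\qquad F=\int_0^t|a|\sqrt{\pi_+}\,[q_+]_+ .$$

When $w^\top e_1<-\rho\|\bar w\|$, the neuron is inactive on cluster $0$, so $J$ is constant. The force that defines $F$ only increases $w^\top e_1$. Thus $w^\top e_1\ge-C\rho(\omega+J+F)-CE$. Comparing with (20) gives $J\le C(\omega+F+E)$.

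By (18), $\omega+F\ge c(\omega+t^2)$. All the errors above are therefore $O(\chi)$, where $\chi=(\rho+\sqrt\omega)(\omega+F)$. For inputs in the two outer clusters we obtain
$$w^\top x_i\ge2\omega/M+4F-O(\chi)>0\qquad(i\in\text{cluster }+),$$
$$w^\top x_i\le-\omega/M-3F+O(\chi)<0\qquad(i\in\text{cluster }-).$$

So (G) holds at $t$. Since it is an open condition, it holds on all of $[0,T]$. The lemma follows from (19). ∎

### C.2 Proving Theorem 3.1(a)

As $d\to\infty$, the vector $\sqrt d\,(\hat w_k^\top e_1,\hat w_k^\top e_2)$ converges in law to a standard Gaussian $(g_1,g_2)$. Each event $\pm g_2\ge g_1\ge1$ has positive probability. Choose $h_0$ and $n_0$ so that, with probability at least $1-\varepsilon/2$, each event occurs for some pair and all cluster frequencies are at least $\frac1{12}$.

Let $V$ be the span of $e_1,e_2$ and the inputs. Its dimension is bounded, so for a constant $M$ and large $d$ the following also hold with probability at least $1-\varepsilon/2$:

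- every $\hat w_k$ has projection onto $V$ of norm at most $M/\sqrt d$;
- every input is within $2\rho$ of its center.

Set $\omega=M\tau^2/\sqrt d$. Conservation gives $a_k^2\ge1-\omega^2$, so Lemma C.1 applies with $2\rho$ in place of $\rho$. Test noise changes the output by at most $\rho\sum_ka_k^2$ in $L^2$. Hence
$$\sqrt{\mathcal R(T)}\le4e^{-c_1T}+C(\rho+\omega).$$
Choose $T$, then $\rho$, and then let $d$ be large. ∎

### C.3 Proving Theorem 3.2(a)

Choose $h_0,n_0,M$ as above, now with $V=\mathbb R^3$ and $\omega=M\alpha^{-2}/\sqrt d$. Work also on the events (E2) and (E3), whose probabilities tend to one. Since the width is fixed, every neuron is typical, so $|a_k|\ge\frac12$. It remains to show that $\int e\,dt\le\omega^{3/2}$, which requires a sharper estimate than Appendix B gave.

Here $\mu=h_0$, so (6) and (11) apply, and $\|a\|=\tilde O(1)$. Define
$$U=1+\sup_{t,\,k,\,i\ \rm noisy}|w_k^\top x_i|,\qquad H(t)=\sum_{i\ \rm noisy}\sum_kp_i|r_i|c_{ki}.$$
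Then
$$U^2\le\tilde O\big(1+d\sup_tN\big)=\tilde O(d^{0.85}).\tag{21}$$

Apply (3) to a noisy input $x_i$, using the subgradient $\mathbf 1\{w_k^\top x_i\ge0\}$. The terms are of three kinds.

- The example's own term decreases $|r_i|$ at rate at least $\frac15s^2d\,p_i|r_i|\sum_kc_{ki}$.
- The other noisy examples contribute at most $\tilde O(d^{0.6}+U^2)H$.
- The clean examples contribute at most $\tilde O(U)\sqrt D$.

Summing over $i$ and using (21),
$$\frac d{dt}\sum_{i\ \rm noisy}|r_i|\le-\frac{s^2d}8H+\tilde O(U)\sqrt D .$$
By (6), it follows that $\int H\,dt=\tilde O(U/d)$.

If $f(x_i)\ne0$, then some $c_{ki}$ equals one. Also $|f(x_i)|\le1+\sqrt n$. So (10) gives $\dot N\le\tilde O(1)H$, and therefore
$$\sup_tN\le\tilde O(d^{-0.9}+U/d).$$
Substituting into (21) gives $U^2\le\tilde O(d^{0.1}+U)$, so $U=\tilde O(d^{0.05})$. Finally, $e\le\tilde O(U)H$, and for large $d$
$$\int_0^\infty e\,dt\le\tilde O(U^2/d)=\tilde O(d^{-0.9})\le\omega^{3/2}.$$

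Lemma C.1 now applies. On a noisy test input, the noise changes the output in $L^2$ by at most
$$s\sum_k|a_k|\,\|w_k^\xi\|\le Cs\big(\alpha^{-2}+\sqrt N\big).$$
Consequently
$$\sqrt{\mathcal R(T)}\le4e^{-c_1T}+C\rho+Cs/\alpha^2+o(1),$$
where $C$ depends only on $h_0$, $M$ and $T$. Choose $T$, then $\rho$, and then the constant in the condition $\alpha^2\ge Cs$. This gives $\mathcal R(T)\le\varepsilon$. ∎
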